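# Decision Tree Learning under Arbitrary Invertible Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Errors in training labels usually depend on the class, yet exact noise tolerance of decision tree split criteria has been known only for symmetric noise or for two classes. We give a randomized split rule for $K$ classes which, in the large sample limit, is unaffected by every invertible noise matrix. The rule neither knows nor estimates the matrix. In expectation it retains at least $1/(K-1)$ of the best noise-free Gini gain, and for $K=2$ it is the Gini rule. This fraction is optimal, even if only arbitrarily weak noise has to be tolerated. For $K\ge3$ no deterministic tolerant rule guarantees a positive fraction. We also characterize the noise-tolerant impurity functions, extend the guarantees to whole trees, and give sample complexity bounds.

## 1. Introduction

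A decision tree is usually grown from the root downwards, with each split chosen from the class frequencies at a node. Wrong labels distort these frequencies, and one changed split alters the whole subtree below it. With several classes the distortion is rarely uniform, since annotators confuse some pairs of classes much more often than others. The pattern of confusion is seldom known.

Ghosh, Manwani and Sastry (2016) proved that, for two classes and symmetric noise, the Gini, misclassification and twoing criteria select the same split from noisy and noise-free data in the large sample limit. They gave a counterexample for entropy and left class-conditional and non-uniform noise for future work. Yang, Gao and Li (2019) obtained a criterion robust to asymmetric noise, again for two classes. Wilton and Ye (2024) studied multiclass impurities and the stability of the majority label under symmetric noise. Sztukiewicz, Good and Dubrawski (2024) examined loss correction for trees, which requires the noise matrix. Blanc et al. (2022) proved two-class boosting guarantees under adversarial noise whose rate is small compared with the target error.

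Outside tree learning, determinants have been used to cancel an unknown noise matrix (Kong, 2020; Xu et al., 2019). Those scores are determinants of $K\times K$ tables. A binary split gives only a $K\times2$ table, so they do not apply to it when $K\ge3$.

In this paper we settle the split selection problem for any number of classes and any invertible noise matrix. We take a determinant over a probability distribution on the candidate splits and draw the split from the maximizing distribution. This rule is exactly tolerant and keeps the largest fraction of the noise-free gain that a tolerant rule can guarantee (Theorem 1). We then find all tolerant impurity functions, with no smoothness assumption (Theorem 2). After that we treat leaf labels, whole trees, finite samples and forests.

The maximizing distribution is a D-optimal design. The inequality we use for it is due to Kiefer and Wolfowitz (1960), and such designs are a standard exploration tool in linear bandits (see Hazan and Karnin, 2016). Our contributions in Theorem 1 are their use for noise-tolerant splitting and the matching impossibility result. The two-class case of Theorem 1 is elementary and is not claimed as new.

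## 2. Label Noise and Robustness of Trees

The labels are $1,\dots,K$. Let $\Delta$ be the probability simplex, $u$ its centre, and $V=\{z\in\mathbb R^K:\sum_k z_k=0\}$. As in Ghosh et al. (2016), we use the large sample values of all frequencies, except in Section 3.4.

### 2.1 The Noise Model

Let $\mathcal D$ be the noise-free distribution of $(\mathbf x,y)$. Class-conditional noise is described by a column-stochastic matrix
$$T_{jk}=\Pr[\tilde y=j\mid y=k,\mathbf x].$$
We write $\mathcal D^T$ for the distribution of $(\mathbf x,\tilde y)$. The *rate* of $T$ is $\max_k(1-T_{kk})$. Every matrix of rate below $1/2$ is diagonally dominant and hence invertible.

Symmetric noise is $T_\lambda=\lambda I+(1-\lambda)u\mathbf 1^\top$. For two classes and flip probability $\eta$, we have $\lambda=1-2\eta$.

### 2.2 Criteria for Choosing a Split

A node consists of a distribution $\mathcal D$ and a finite list $\mathcal F$ of binary splits of the feature space. A split $f$ sends mass $a\in(0,1)$ to the left. Let $p,p_l,p_r\in\Delta$ be the class vectors of the node and its children. An impurity $G$ gives the criterion
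$$\mathrm{gain}_G(f)=G(p)-aG(p_l)-(1-a)G(p_r).$$

Define the *split vector*
$$z_f=\sqrt{a(1-a)}\,(p_l-p_r)\in V .$$
The gain of $G_{\rm Gini}(p)=1-\|p\|_2^2$ equals $\|z_f\|_2^2$. The twoing criterion (Breiman et al., 1984) equals $\|z_f\|_1^2/4$.

Noise leaves $a$ unchanged and multiplies every class vector by $T$. The noisy split vector is therefore
$$\tilde z_f=Tz_f. \tag{1}$$

### 2.3 Noise Tolerance and Efficiency

A *selection rule* $R$ assigns to each node a probability distribution $R(\mathcal D,\mathcal F)$ on $\mathcal F$. It may use the whole of $\mathcal D$. It is *deterministic* if its output is always a point mass.

**Definition 1.** A rule $R$ is *tolerant to $T$* if $R(\mathcal D^T,\mathcal F)=R(\mathcal D,\mathcal F)$ at every node. A criterion is tolerant to $T$ if, at every node, its set of maximizers is the same under $\mathcal D^T$ and $\mathcal D$.

For criteria this is the notion of Ghosh et al. (2016). A rule that ignores the labels is trivially tolerant, so we also measure the quality of the selected split.

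**Definition 2.** The *efficiency* of $R$ for a norm $\|\cdot\|$ on $V$ is the largest $\rho$ such that, at every node,
$$\mathbb E_{f\sim R(\mathcal D,\mathcal F)}\|z_f\|^2\ \ge\ \rho\,\max_{f\in\mathcal F}\|z_f\|^2 .$$

A tolerant rule of efficiency $\rho$ for $\|\cdot\|_2$, run on noisy data, thus obtains in expectation at least $\rho$ times the best *noise-free* Gini gain.

## 3. Theoretical Results

We treat split selection first, then the labels of the leaves, and then combine the two.

### 3.1 Robustness of Split Selection

Let $W$ be the span of the split vectors at a node, and let $d=\dim W\le K-1$. For a distribution $\xi$ on $\mathcal F$, consider
$$M(\xi)=\sum_f\xi_f\,z_fz_f^\top$$
as an operator on $W$. Maximizing the trace of $M(\xi)$ gives the Gini rule.

The **determinant rule** maximizes $\det M(\xi)$ instead. Since $\log\det$ is concave, the maximizers form a compact convex set, and the rule returns the one of least Euclidean norm. If $d=0$ it returns the uniform distribution.

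**Theorem 1.** *Let $K\ge2$.*

*(a) The determinant rule is tolerant to every invertible noise matrix. Its efficiency is at least $1/(K-1)$ for every norm, and in particular for the Gini and twoing criteria. For $K=2$ it chooses uniformly among the maximizers of the Gini gain.*

*(b) Fix any $\eta_0>0$ and any norm. A rule tolerant to all invertible matrices of rate at most $\eta_0$ has efficiency at most $1/(K-1)$. If it is deterministic and $K\ge3$, its efficiency is $0$.*

**Proof.**

• **Tolerance.** By (1), the noisy split vectors are the images of the noise-free ones under the isomorphism $T:W\to TW$. Hence $d$ is unchanged. If $d\ge1$, let $S$ be the matrix of this isomorphism in orthonormal bases. The noisy determinant is $(\det S)^2\det M(\xi)$ for every $\xi$, so the set of maximizers is unchanged.

• **Efficiency.** Assume $d\ge1$. Let $\xi$ be a maximizer and put $M=M(\xi)$, which is positive definite on $W$. For any $g\in\mathcal F$, the derivative of $\log\det\big((1-s)M+s\,z_gz_g^\top\big)$ at $s=0$ is nonpositive. This gives the Kiefer–Wolfowitz inequality
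$$z_g^\top M^{-1}z_g\le d. \tag{2}$$
Choose $\theta\in W$ with $\theta^\top z_g=\|z_g\|$ and $|\theta^\top z|\le\|z\|$ for all $z\in W$. By Cauchy–Schwarz and (2),
$$\|z_g\|^2\le (z_g^\top M^{-1}z_g)(\theta^\top M\theta)\le d\sum_f\xi_f(\theta^\top z_f)^2\le d\sum_f\xi_f\|z_f\|^2. \tag{3}$$
When $d=1$ the determinant equals the trace, which gives the statement for $K=2$. This proves (a).

• **Optimality.** Let $R$ be as in (b). We may assume $\eta_0\le1/2$. Let $\mathbf x$ be uniform on $\{\pm1\}^{K-1}$, and let $\mathcal F$ consist of the $K-1$ coordinate splits. For a sufficiently small linear map $B:\mathbb R^{K-1}\to V$, let the label given $\mathbf x$ have distribution $u+B\mathbf x$. The split vectors are then the columns of $B$. Write $R(B)$ for the output of the rule.

For a linear map $A:V\to V$, define
$$T[A]=u\mathbf 1^\top+A(I-u\mathbf 1^\top).$$
Its columns sum to one. When its entries are nonnegative it is a noise matrix, and it replaces $B$ by $AB$.

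Put $\lambda_0=1-\eta_0$. For $\lambda\in[\lambda_0,1]$, the matrix $T[\lambda I]=T_\lambda$ is invertible and has rate less than $\eta_0$. Repeated application gives $R(\lambda B)=R(B)$ for all $\lambda\in(0,1]$. We can therefore extend $R$ to all linear maps $B$ by setting $R(B)=R(\epsilon B)$ for small $\epsilon>0$.

The matrix $T[\lambda_0I]$ is invertible, has positive entries, and has rate less than $\eta_0$. These are open conditions, so $T[\lambda_0A]$ satisfies them for all $A$ in a neighbourhood of the identity. For such $A$,
$$R(AB)=R(B)\quad\text{for every }B. \tag{4}$$
The invertible maps satisfying (4) form a group. The maps of positive determinant form a connected group, which is generated by any neighbourhood of the identity. Thus (4) holds whenever $\det A>0$.

Fix an orientation of $V$. It follows that $R(B)$ is one and the same distribution $\xi$ for all $B$ whose columns form a positively oriented basis. Let $\xi_i$ be its smallest entry. Then $\xi_i\le1/(K-1)$, and $\xi_i=0$ if $R$ is deterministic and $K\ge3$.

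Take such a $B$ and multiply every column except the $i$-th by $\epsilon>0$. The orientation is preserved. As $\epsilon\to0$, the ratio $\sum_f\xi_f\|z_f\|^2/\max_f\|z_f\|^2$ tends to $\xi_i$. This proves (b). ∎

**Remark 1 (Computation).** Let $m=|\mathcal F|$ and $\tau\in(0,1)$. Start from the uniform distribution and iterate
$$\xi_f\leftarrow \xi_f\,z_f^\top M(\xi)^{-1}z_f/d.$$
Cohen et al. (2019, Theorem 3.2) show that the average of the first $O(\tau^{-1}\log m)$ iterates satisfies (2) with $(1+\tau)d$ in place of $d$.

The numbers $z_f^\top M(\xi)^{-1}z_f$ are unchanged by an invertible $T$. This version of the rule is therefore also *exactly* tolerant. By (3) its efficiency is at least $1/((1+\tau)(K-1))$. Given the split vectors, it takes $O(\tau^{-1}mK^2\log m)$ arithmetic operations.

**Remark 2 (More general noise).** Theorem 1(a) cannot be extended to singular or to feature-dependent noise matrices.

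Suppose $Tz=0$ with $z\ne0$. Then $z\in V$. For $\mathbf x$ uniform on $\{\pm1\}^m$, the $m$ label distributions $u+\epsilon x_jz$ have the same noisy version. A rule tolerant to $T$ treats them alike, so for some $j$ it picks the only useful coordinate with probability at most $1/m$. Its efficiency is thus $0$.

Now suppose a rule tolerates all matrices $T(\mathbf x)=(1-\eta)I+\eta\,q(\mathbf x)\mathbf 1^\top$ with $q(\mathbf x)\in\Delta$ and $\eta\le\eta_0$. Choose $\eta\le\eta_0$ and $j$ with $(1-\eta)^j=1/2$. Let $p(\mathbf x)$ and $p'(\mathbf x)$ be any two conditional label distributions. Applying the noise $j$ times with $q=p'$ turns $p$ into $(p+p')/2$, and the same holds with $p$ and $p'$ exchanged. The rule therefore ignores the labels altogether.

We next determine how much tolerance an ordinary impurity function can have.

**Theorem 2.** *Let $G:\Delta\to\mathbb R$ be continuous, concave and not affine.*

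*(a) The criterion $\mathrm{gain}_G$ is tolerant to a noise matrix $T$ if and only if $G(Tp)-cG(p)$ is affine in $p$ for some $c>0$.*

*(b) It is tolerant to symmetric noise $T_\lambda$ for all $\lambda\in(0,1)$ if and only if $G(p)=\ell(p)-H(p-u)$, where $\ell$ is affine and $H$ is convex and positively homogeneous of some degree $\alpha\ge1$.*

*(c) It is tolerant to all matrices $\lambda I+(1-\lambda)q\mathbf 1^\top$, with $\lambda\in(0,1)$ and $q\in\Delta$, if and only if $G$ is a quadratic polynomial. In particular, for $K=2$ the only impurity tolerant to all invertible noise is Gini, up to a positive factor and an affine term.*

*(d) If $K\ge3$ and $\eta_0>0$, it fails to be tolerant to some invertible matrix of rate at most $\eta_0$.*

The proof is in Appendix A. Part (a) rests on the fact that the ranking of binary splits determines an impurity up to scale and an affine term. For smooth two-class impurities, a statement of this kind appears in Zimmermann (2019).

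The misclassification and Gini results of Ghosh et al. (2016) correspond to $H(z)=\max_kz_k$ and $H(z)=\|z\|_2^2$ in part (b).

**Remark 3 (Entropy).** If all entries of $T$ are positive, the entropy of $Tp$ is Lipschitz in $p$, whereas the entropy of $p$ is not. By part (a), information gain is tolerant to no such matrix. For two classes, the failure found by Ghosh et al. at $\eta=0.4$ thus occurs at every $\eta\in(0,1)$.

### 3.2 Robustness of Leaf Labels

Class-conditional noise can change the majority at a leaf, so we label the leaves relative to one another. The **anchor rule** has three steps, with ties broken in a fixed order.

1. Among the observed class vectors of the leaves, choose a basis of their span whose parallelepiped has maximal volume. Call these leaves *anchors*.
2. Expand the vector of each leaf in this basis, and attach the leaf to the anchor with the largest coefficient.
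3. Give each leaf the observed majority label of its anchor.

Maximal volume selection goes back to Winter (1999). Anchor points are familiar from noise estimation (Patrini et al., 2017), and Kong (2021) uses determinants for affine-invariant clustering.

Let $p_v$ be the noise-free class vector of leaf $v$, and put
$$\beta=\min_{j\ne k}(T_{kk}-T_{jk}),\qquad \omega=\sum_k\big(1-\max_v p_{v,k}\big).$$
Thus $\beta>0$ means that each class receives its own label more often than any other single label. A small $\omega$ means that each class has at least one nearly pure leaf.

**Theorem 3.** *Let $T$ be invertible.*

*(a) The anchors and attachments are the same for noisy and noise-free data.*

*(b) If $\omega\le1/8$, there are $K$ anchors. Suitably ordered, their noise-free vectors are the columns of a matrix $C$ with $C_{kk}\ge1-2\omega$ for all $k$.*

*(c) If $\beta>0$ and $\omega\le\beta/8$, every leaf $v$ gets the same label $\hat y$ from noisy and noise-free data, and $p_{v,\hat y}\ge\max_kp_{v,k}-8\omega$.*

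**Proof.**

(a) On the span of the leaf vectors, $T$ multiplies all volumes by one positive constant. It also preserves coefficients in a basis.

(b) For a column-stochastic matrix, draw $J_k$ from column $k$, independently for each $k$. The determinant is the expected sign of the map $k\mapsto J_k$, where non-permutations have sign $0$. This sign is at least $1-\#\{k:J_k\ne k\}$, because a permutation cannot move exactly one point.

Apply this to the matrix whose $k$-th column is the vector of the purest leaf for class $k$. Its determinant is at least $1-\omega$. Hence there are $K$ anchors and $|\det C|\ge1-\omega$.

Every column $c$ of $C$ has $\|c\|_2^2\le\max_kc_k\le1$. Hadamard's inequality then gives
$$\max_kc_k\ge(1-\omega)^2\ge1-2\omega.$$
If two columns had their largest entry in the same row, the draws from them would differ with probability at most $4\omega$. This would give $|\det C|\le4\omega<1-\omega$. So the largest entries lie in distinct rows.

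(c) Since $\beta\le1$, part (b) applies. Column $k$ of $C$, call it $c$, has majority label $k$. For $j\ne k$,
$$(Tc)_k-(Tc)_j\ge\beta(1-2\omega)-2\omega\ge\beta/2>0.$$
Its noisy majority label is therefore also $k$. Together with (a), this shows that all labels agree.

Let $b=C^{-1}p_v$. The $\ell_1$ operator norm of $C-I$ is at most $4\omega\le1/2$. Hence $\|b\|_1\le2$ and $\|p_v-b\|_1\le8\omega$. Since $\hat y$ maximizes $b_k$, we get $p_{v,k}-p_{v,\hat y}\le\|p_v-b\|_1\le8\omega$ for every $k$. ∎

For $K\ge3$, some hypothesis on the data is needed in (c). The argument for (4) shows that any output tolerant to all weak noise, for every $\mathcal D$, is unchanged when $p(\mathbf x)$ is replaced by a label distribution $u+A(p(\mathbf x)-u)$ with $\det A>0$. A cyclic shift of three labels has this form. An unconditionally tolerant learner would thus return the same classifier after those three classes were renamed.

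### 3.3 Robustness of the Whole Tree: Large Sample Analysis

We grow the tree one level at a time. Each node has a finite candidate list that does not depend on the labels, and its own independent random number for drawing a split. A node with an empty list remains a leaf. We consider two learners. Both stop at depth $t$ and apply the anchor rule.

- The *plain learner* uses the determinant rule everywhere.
- The *accelerated learner* uses it when the current depth is a perfect square or the current tree has fewer than $K$ anchors. At other depths it forms the matrix $Q$ of observed anchor vectors. At each leaf it then takes the first split maximizing $\|Q^{-1}\tilde z_f\|_2$.

Let $\Gamma_t=\sum_vw_vG_{\rm Gini}(p_v)$ be the noise-free impurity at depth $t$, where $w_v$ is the mass of leaf $v$. Let $\pi_{\min}$ be the smallest class probability.

For the accuracy bounds we use a weak learning condition on the noise-free labels, in the spirit of Kearns and Mansour (1999). For some $\gamma>0$, at every node that can arise,
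$$\max_f\|z_f\|_2^2\ge\gamma\,G_{\rm Gini}(p), \tag{5}$$
where an empty maximum is $0$. For the ordinary Gini learner on noise-free data, (5) gives $\Gamma_t\le(1-\gamma)^t$.

**Theorem 4.** *Let $T$ be invertible.*

*(a) Given the same random numbers, each learner produces the same splits and the same grouping of leaves from $\mathcal D^T$ as from $\mathcal D$.*

*(b) Assume (5) and $\pi_{\min}>0$. The plain learner satisfies $\mathbb E\,\Gamma_t\le(1-\gamma/(K-1))^t$. The accelerated learner satisfies $\limsup_t\Gamma_t^{1/t}\le1-\gamma$ almost surely.*

*(c) Assume $\beta>0$ and $\pi_{\min}>0$. Whenever $\Gamma_t\le\beta\pi_{\min}/8$, the classifiers learnt from $\mathcal D^T$ and $\mathcal D$ are identical, and their error under $\mathcal D$ is at most $(1+8/\pi_{\min})\Gamma_t$.*

**Proof.**

(a) Use induction on the depth. The determinant steps agree by Theorem 1(a), and the anchors agree by Theorem 3(a). At the other steps $Q=TC$, where $C$ is the noise-free anchor matrix. So $Q^{-1}\tilde z_f=C^{-1}z_f$, which does not depend on $T$.

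For the remaining parts, note that
$$\Gamma_t=\sum_k\sum_vw_v\,p_{v,k}(1-p_{v,k})\ge\pi_{\min}\,\omega. \tag{6}$$

(b) No split increases the impurity. By (3) and (5), a level grown with the determinant rule multiplies it by at most $1-\gamma/(K-1)$ in conditional expectation. This proves the first claim.

The accelerated learner has infinitely many such levels, so $\mathbb E\,\Gamma_t\to0$. By monotonicity, $\Gamma_t\to0$ almost surely. By (6) and Theorem 3(b), there are eventually $K$ anchors, and $C$ tends to $I$ up to the order of its columns. Its Euclidean condition number $\kappa(C)$ therefore tends to $1$.

A maximizer $f$ of $\|C^{-1}z_f\|_2$ satisfies
$$\|z_f\|_2^2\ge\kappa(C)^{-2}\max_g\|z_g\|_2^2.$$
So for each $\gamma'<\gamma$ we have $\Gamma_{t+1}\le(1-\gamma')\Gamma_t$ at all large non-square depths. The squares have density zero, and the second claim follows.

(c) By (6), $\omega\le\Gamma_t/\pi_{\min}\le\beta/8$, so Theorem 3(c) applies. The error is at most
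$$\sum_vw_v\big(1-\max_kp_{v,k}\big)+8\omega\le\Gamma_t+8\Gamma_t/\pi_{\min}.\qquad∎$$

Thus the factor $K-1$, although unavoidable at a single node, disappears from the asymptotic rate guaranteed by (5).

### 3.4 Sample Complexity with Noisy Labels

We now fix a noise-free sample and corrupt its labels independently according to an invertible $T$. The quantities $z_f$ and $\Gamma_t$ refer to the noise-free sample, while the learner sees only the corrupted one. Let
$$\sigma=\min\{\|Tz\|_2:z\in V,\ \|z\|_2=1\}.$$
For two classes and symmetric noise, $\sigma=|1-2\eta|$. Both lemmas are proved in Appendix B.

**Lemma 5.** *Let a node have $n$ samples, $m$ candidate splits, and best noise-free Gini gain $g^*$. With probability at least $1-\delta$, the output $\hat\xi$ of the determinant rule on the noisy sample satisfies*
$$\Big(\sum_f\hat\xi_f\|z_f\|_2^2\Big)^{1/2}\ \ge\ \sqrt{\frac{g^*}{K-1}}-\frac{2\big(1+\sqrt{\ln(m/\delta)}\big)}{\sigma\sqrt n}. \tag{7}$$
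*On this event, for $\tau\in(0,1)$, the expected noise-free gain is at least $(1-\tau)g^*/(K-1)$ provided*
$$n\ge\frac{16(K-1)\big(1+\sqrt{\ln(m/\delta)}\big)^2}{\tau^2\sigma^2g^*}.$$

The bound needs no gap between competing splits and no minimum child size. The rule does not use $\sigma$.

**Lemma 6.** *Run the plain learner to depth $t$ on $N$ noisy samples. Let the candidates at each node be those members of a fixed pool of $m$ splits that divide its samples. Assume (5) for the noise-free sample, and put $\Lambda=\big(1+\sqrt{t\ln(2m)+\ln(3/\delta)}\big)^2$. With probability at least $1-\delta$ over the noise,*
$$\mathbb E\,\Gamma_t\le\Big(1-\frac{\gamma}{2(K-1)}\Big)^t+\frac{4\cdot2^t\Lambda}{N\sigma^2},$$
*where the expectation is over the learner's random numbers. On the same event, if $\beta>0$, labeling each leaf by its noisy majority gives error at most $4\Gamma_t/\beta+8\cdot2^t\Lambda/(N\beta^2)$ on the noise-free sample.*

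### 3.5 Robustness of Random Forests

In a random forest, the candidate list at each node is drawn without reference to the labels. Condition on these draws and on the random numbers. Theorem 4(a) then applies to each tree, so a forest of our learners has the same partitions under every invertible noise matrix. If each tree meets the hypotheses of Theorem 3(c), the forest also makes the same predictions.

## 4. An Illustration

Let $K=3$, let $\mathbf x$ be uniform on $\{\pm1\}^m$, and let the label distribution be
$$u+\tfrac{x_1}{4}(1,-1,0)+\tfrac{x_2}{30}(1,1,-2).$$
The noise-free Gini gains of the first two coordinates are $1/8$ and $1/150$. All other coordinates have gain $0$.

Suppose labels $1$ and $2$ are exchanged with probability $0.4$ and label $3$ is never corrupted. The two gains become $1/200$ and $1/150$. The Gini rule now takes the second coordinate and retains $4/75$ of the best noise-free gain.

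For the determinant rule, $\det M(\xi)$ is proportional to $\xi_1\xi_2$ with or without noise. It puts weight $1/2$ on each of the first two coordinates and retains $79/150$ of the best gain, for every $m\ge2$.

For mild noise the comparison can go the other way. If $T$ has condition number $\kappa$ on $V$, then by (1) the Gini rule retains at least $\kappa^{-2}$ of the best gain, although its choice may change. The guarantee of Theorem 1(a) does not depend on $\kappa$.

## 5. Conclusion

For any number of classes, split selection can be made exactly tolerant to all invertible class-conditional noise. The best fraction of the noise-free Gini or twoing gain that a tolerant rule can guarantee is $1/(K-1)$. From three classes on, a positive fraction requires randomization, and no non-affine concave impurity is tolerant to all weak noise. The invariance of the splits needs no assumption on the data, whereas invariance of the final labels is proved when $\beta>0$ and every class has a nearly pure leaf. We have not evaluated the rule experimentally, and we have not treated pruning.

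## Appendix A. Tolerant Impurity Functions

**Proof of Theorem 2.** A *chord* is a maximal line segment in $\Delta$.

• **Part (a).** The noisy gain of $G$ is the noise-free gain of the concave function $\tilde G(p)=G(Tp)$. Affine functions have zero gain, so the condition is sufficient.

For necessity, let $p$ lie on a segment $[x,y]\subset\Delta$. For a function $F$, let $J_F(x,p,y)$ be $F(p)$ minus the value at $p$ of the linear interpolant of $F$ between $x$ and $y$. This is the gain of a split with parent $p$ and children $x,y$. If $p$ is an endpoint it is $0$, the gain of an uninformative split.

Any two splits with the same parent vector can occur at one node: take two binary features that are independent given the label. Tolerance therefore implies
$$\operatorname{sign}\big[J_G(x,p,y)-J_G(x',p,y')\big]=\operatorname{sign}\big[J_{\tilde G}(x,p,y)-J_{\tilde G}(x',p,y')\big]. \tag{8}$$
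In particular, $\tilde G$ is affine on every chord on which $G$ is affine.

Let $L$ be a chord on which $G$ is not affine. Take points $x_1<x_2<x_3<x_4$ of $L$ on which $G$ does not agree with an affine function. For $p\in[x_2,x_3]$ put
$$D_F(p)=J_F(x_1,p,x_3)-J_F(x_2,p,x_4).$$
The term $F(p)$ cancels, so $D_F$ is affine in $p$. Moreover,
$$D_G(x_2)=J_G(x_1,x_2,x_3)\ge0,\qquad D_G(x_3)=-J_G(x_2,x_3,x_4)\le0,$$
and these are not both zero. So $D_G$ is a nonzero affine function with a root in $[x_2,x_3]$.

By (8), $D_{\tilde G}$ has the same root and the same signs. Hence $D_{\tilde G}=cD_G$ for some $c>0$. Evaluating at $x_2$ and $x_3$ shows that $\tilde G-cG$ is affine on the four points.

Now fix three points of $L$ on which $G$ is not affine. They determine both $c$ and the affine function, and the fourth point is arbitrary. Thus $\tilde G-c_LG$ is affine on $L$ for some $c_L>0$.

Concave functions are differentiable almost everywhere. Choose an interior point $p_0$ of $\Delta$ at which both $G$ and $\tilde G$ are differentiable. Let $L=[x,y]$ and $L'=[x',y']$ be chords through $p_0$ on which $G$ is not affine. By concavity, $J_G(x,p_0,y)$ and $J_G(x',p_0,y')$ are positive. Shrink the segment with the larger value towards $p_0$ until the two values are equal. Then (8) gives $c_L=c_{L'}$.

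Hence, for a single $c>0$, the function $\tilde G-cG$ is affine on every chord through $p_0$. Being differentiable at $p_0$, it equals its tangent affine function on all of $\Delta$.

• **Part (b).** Sufficiency follows from (a). We prove necessity with any interior point $q$ in place of $u$, assuming tolerance to $\lambda I+(1-\lambda)q\mathbf 1^\top$ for all $\lambda\in(0,1)$.

Let $\varphi(z)=G(q)-G(q+z)$. It is convex, vanishes at $0$, and is Lipschitz near $0$. By (a),
$$\varphi(\lambda z)=c(\lambda)\varphi(z)+\ell_\lambda(z)$$
with $c(\lambda)>0$ and $\ell_\lambda$ linear. The number $c(\lambda)$ is the ratio of noisy to noise-free gain for any split of positive gain. It is therefore continuous and multiplicative, so $c(\lambda)=\lambda^\alpha$. Expanding $\varphi(\lambda\mu z)$ in the two possible orders gives
$$(\lambda^\alpha-\lambda)\,\ell_\mu=(\mu^\alpha-\mu)\,\ell_\lambda .$$

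If $\alpha\ne1$, then $\ell_\lambda=(\lambda-\lambda^\alpha)\ell_*$ for one linear function $\ell_*$. So $H=\varphi-\ell_*$ is convex and homogeneous of degree $\alpha$. It is not identically zero and is Lipschitz near $0$, which forces $\alpha\ge1$.

If $\alpha=1$, iteration gives
$$\lambda^{-j}\varphi(\lambda^jz)=\varphi(z)+j\,\ell_\lambda(z)/\lambda.$$
The left side is bounded in $j$. Hence $\ell_\lambda=0$, and we take $H=\varphi$.

• **Part (c).** For quadratic $G$, the gain is a quadratic form in $z_f$. The given matrices act on $V$ as $\lambda I$, so they multiply every gain by $\lambda^2$.

Conversely, let $g(s)$ be the restriction of $G$ to a chord that meets the interior of $\Delta$. Let $s_0$ be any inner point of the chord. By the proof of (b), on each side of $s_0$ the function $g$ is an affine function minus a multiple of $|s-s_0|^\alpha$, where $\alpha$ may depend on $s_0$. So $g$ is smooth away from $s_0$. Since $s_0$ is arbitrary, $g$ is smooth on the open chord.

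If $g''(s_0)\ne0$ for some $s_0$, continuity of $g''$ at $s_0$ forces $\alpha=2$, and then $g''$ is constant. Otherwise $g''$ vanishes identically. In both cases $g$ is a polynomial of degree at most two.

On a small interior box, $G$ thus has degree at most two in each coordinate, and is a polynomial by Lagrange interpolation. Along every chord through the centre of the box, $G$ equals its second-order Taylor polynomial at that centre. These chords cover $\Delta$, so $G$ is quadratic.

• **Part (d).** Suppose $\mathrm{gain}_G$ tolerates all invertible matrices of rate at most $\eta_0$. Tolerance is preserved under products, and each matrix in (c) is a power of one of the same form with small rate. By (c), the gain is $\Phi(z_f)$ for a nonzero positive semidefinite quadratic form $\Phi$ on $V$.

Apply (a) to the matrices $T[\lambda_0A]$ from the proof of Theorem 1. It shows that $\Phi\circ A$ is a multiple of $\Phi$ for all $A$ near the identity. Since $\dim V\ge2$, there is a $\Phi$-orthogonal basis $b_1,b_2,\dots$ with $\Phi(b_1)>0$. The shear that sends $b_2$ to $b_2+\epsilon b_1$ and fixes the other basis vectors destroys this orthogonality, a contradiction. ∎

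## Appendix B. Proofs of the Sample Complexity Bounds

Let $e_k$ be the $k$-th unit vector. Consider $S=\sum_{i=1}^nc_ie_{\tilde y_i}$ with fixed coefficients satisfying $\sum_ic_i^2=1/n$. By independence, $\mathbb E\|S-\mathbb ES\|_2^2\le1/n$. Changing the $i$-th label changes $\|S-\mathbb ES\|_2$ by at most $\sqrt2|c_i|$.

McDiarmid's (1989) inequality says that a function of independent variables with bounded differences $h_i$ exceeds its mean by $s$ with probability at most $\exp(-2s^2/\sum_ih_i^2)$. Hence
$$\Pr\Big[\|S-\mathbb ES\|_2>\frac{1+\sqrt{\ln(1/\delta')}}{\sqrt n}\Big]\le\delta'. \tag{9}$$

**Proof of Lemma 5.** The observed split vector $\hat z_f$ has the form $S$, with
$$c_i=\frac{\sqrt{a(1-a)}}{an}\ \text{ on the left},\qquad c_i=-\frac{\sqrt{a(1-a)}}{(1-a)n}\ \text{ on the right}.$$
The squares of these coefficients sum to $1/n$. Also $\hat z_f\in V$ and $\mathbb E\hat z_f=Tz_f$.

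Put $\epsilon=(1+\sqrt{\ln(m/\delta)})/\sqrt n$. By (9) and a union bound, with probability at least $1-\delta$,
$$\|T^{-1}\hat z_f-z_f\|_2\le\epsilon/\sigma\quad\text{for all }f.$$
Apply (3) to the observed vectors with the norm $z\mapsto\|T^{-1}z\|_2$. This gives
$$\Big(\sum_f\hat\xi_f\|T^{-1}\hat z_f\|_2^2\Big)^{1/2}\ge\frac{\sqrt{g^*}-\epsilon/\sigma}{\sqrt{K-1}}.$$
By Minkowski's inequality, replacing $T^{-1}\hat z_f$ by $z_f$ lowers the left side by at most $\epsilon/\sigma$. This proves (7).

The stated sample size makes $2\epsilon/\sigma\le(\tau/2)\sqrt{g^*/(K-1)}$. Since $(1-\tau/2)^2\ge1-\tau$, the second claim follows. ∎

**Proof of Lemma 6.** There are at most $(2m)^t$ pairs consisting of a cell of depth less than $t$ and a split. There are at most $2(2m)^t$ cells of depth at most $t$. These collections do not depend on the labels.

Apply (9), with $\delta'=\delta/(3(2m)^t)$, to all the corresponding split vectors and class vectors. For class vectors $c_i=1/n_v$, where $n_v$ is the number of samples in the cell. With probability at least $1-\delta$, every such vector is within $\epsilon_v=\sqrt{\Lambda/n_v}$ of its mean. We work on this event.

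The proof of (7) now applies at every node, with $\epsilon=\epsilon_v$. Using (5) and $(x+y)^2\le2x^2+2y^2$, the expected noise-free gain at $v$ is at least
$$\frac{\gamma\,G_{\rm Gini}(p_v)}{2(K-1)}-\frac{4\Lambda}{n_v\sigma^2}.$$
Multiply by $n_v/N$ and sum over the at most $2^j$ leaves present at depth $j$. We obtain
$$\mathbb E\,\Gamma_{j+1}\le\Big(1-\frac{\gamma}{2(K-1)}\Big)\mathbb E\,\Gamma_j+\frac{4\cdot2^j\Lambda}{N\sigma^2}.$$
Iterating from $\Gamma_0\le1$ proves the first claim.

For the second, let $k$ be a noise-free majority class of leaf $v$, and put $\nu_v=1-p_{v,k}\le G_{\rm Gini}(p_v)$. For $j\ne k$,
$$(Tp_v)_k-(Tp_v)_j\ge\beta(1-\nu_v)-\nu_v\ge\beta-2\nu_v.$$
If the noisy majority is $k$, the error rate at $v$ is $\nu_v$. Otherwise $\beta\le2\nu_v+\sqrt2\,\epsilon_v$, so $\nu_v\ge\beta/4$ or $\epsilon_v^2\ge\beta^2/8$. In every case the error rate at $v$ is at most
$$\frac{4\nu_v}{\beta}+\frac{8\epsilon_v^2}{\beta^2}.$$
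Multiplying by $n_v/N$ and summing over the at most $2^t$ leaves completes the proof. ∎
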